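# The Price of Source Anonymity in Point Estimation: A Corrected Formula with a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit point estimation from $n$ independent samples that come from $K$ groups of known sizes and are observed in an unknown order. The main theorem of Chen and Wang asserts that the Fisher information of the type, divided by $n$, tends to the Fisher information of the mixture distribution. This statement is false as printed: we give a binary counterexample satisfying all of its hypotheses. We then prove the corrected theorem, whose limit is $M'^{\mathsf T}\Sigma^{+}M'$, where $M'$ is the derivative of the mixture and $\Sigma$ is the average within-group covariance. We also determine exactly when the printed formula holds. The proof consists of one least-squares fit and one identity for exchanging samples. It needs no equicontinuity assumption, large deviations or local limit theorem, and it determines the Fisher information up to an additive constant for all group sizes.**

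## I. Introduction

When heterogeneous sources report anonymously, the decision maker loses the link between each sample and the distribution that produced it. Chen and Wang [1] asked how much this costs in parametric point estimation. They showed that a worst-case optimal estimator can be taken to depend only on the empirical distribution (type) of the samples. The Cramér–Rao bound is therefore governed by the Fisher information (FI) of the type.

Their main result [1, Theorem 3.2] states that, under an equicontinuity condition, this FI equals $nI_M+o(n)$, where $I_M$ is the FI of the mixture of the source distributions. The value $nI_M$ would be exact if each source chose its group independently at random. In the model of [1], however, the group sizes are fixed. The type then fluctuates less and can carry more information.

This paper makes two contributions. First, we show that the printed formula is false, so the statement must be corrected before it can be proved. Second, we give a short proof of the corrected statement in the full generality of the model: any number of groups, any supports and any limiting proportions, without equicontinuity. The printed formula follows in every case in which it is true.

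For the proof, we fit the score of the ordered sample by a linear function of the type. The fitted part gives the leading term, and the difficulty is to show that the type reveals almost nothing about the residual. Exchanging the values of two samples does not change the type. This fact yields an explicit statistic that has conditional mean zero given the type and lies within bounded $L^2$ distance of the residual.

### Related works

The argument in [1] computes a divergence rate by the method of types, interchanges a limit with two derivatives, and solves a constrained quadratic program. A constraint is lost in the last step (Remark 3.1). We use none of its lemmas.

The closest work we know is that of Shvets [2] on shuffle privacy. For two groups with full support and proportions bounded away from zero, it identifies the within-group covariance as the correct one and computes the rank-one correction to the mixture constant. It also regresses the likelihood ratio of two neighboring compositions on the histogram, and bounds the residual through Edgeworth estimates for ratios of lattice probabilities. Thus the form of our constant and the regression step have direct precedents in [2]. Our simplification is the residual bound, which replaces that analysis by a few lines (Remark 4.1).

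The tools in that bound are classical. For a $2\times2$ table, Lemma 4.1 is the cross-product identity of Mantel and Hankey [3]. Comparing a product of averages with its linear part is Hoeffding's projection method [4]. For general $K$ we use the decomposition of a circulation into cycles [5], and a special case of the fact that weighted least-squares residuals are bounded uniformly in the weights [6]. Everything we need is proved below.

## II. Problem Formulation and Preliminaries

### A. Problem formulation

Let $\mathcal X$ be an alphabet of size $d$, let $\Theta$ be an open interval, and let

$$X^n\sim\mathbb P_\theta= P_{1;\theta}^{\otimes n_1}\otimes\cdots\otimes P_{K;\theta}^{\otimes n_K},\qquad n=n_1+\dots+n_K .$$

We take $n_k\ge1$, since an empty group can be deleted, and write $\boldsymbol n=(n_1,\dots,n_K)$. As in [1], the support of $P_{k;\theta}$ does not depend on $\theta$. We need only one derivative in $\theta$.

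Let $N_k(a)$ count the occurrences of the symbol $a$ in group $k$, and put $N=\sum_kN_k$. The type is $N/n$. We denote its law by $\tilde{\mathbb P}_\theta$ and its FI by $\tilde I_n$.

The estimator sees $X^n$ after an unknown permutation. Averaging an estimator over all permutations of its input produces a function of $N$. For a convex loss, Jensen's inequality bounds the new risk by the average, and hence by the maximum, of the original risks over all permutations. This is the reduction to types in [1, Theorem 3.1], and it is unaffected by our correction.

### B. Fisher information and least squares

Fix $\theta$. Write $p_k=P_{k;\theta}\in\mathbb R^d$ and $p_k'=\partial_\theta P_{k;\theta}$. The score of group $k$ is $s_k=p_k'/p_k$, set to zero off the support. It has mean zero under $p_k$, and its variance $I_k=\operatorname{Var}_{p_k}(s_k)$ is the FI of that group. Put

$$\sigma=\max_{k,a}|s_k(a)|,\qquad \rho=\min\{p_k(a):p_k(a)>0\},\qquad \|Y\|=(\mathbb E Y^2)^{1/2}.$$

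The score of $X^n$ is $S=\sum_{k,a}N_k(a)s_k(a)$. Differentiating the finite sum $\Pr\{N=t\}$ gives $\mathbb E[S\,\mathbb 1_{\{N=t\}}]$. Hence the score of the type is $\mathbb E[S\mid N]$, and

$$\tilde I_n=\big\|\mathbb E[S\mid N]\big\|^2. \tag{1}$$

Let $C_k=\operatorname{diag}(p_k)-p_kp_k^{\mathsf T}$. For $g\in\mathbb R^d$, viewed as a function on $\mathcal X$, we have $g^{\mathsf T}C_kg=\operatorname{Var}_{p_k}(g)$ and $g^{\mathsf T}p_k'=\operatorname{Cov}_{p_k}(g,s_k)$. Therefore

$$2g^{\mathsf T}p_k'-g^{\mathsf T}C_kg=I_k-\operatorname{Var}_{p_k}(s_k-g)\le I_k. \tag{2}$$

*Definition 2.1:* For weights $w\in[0,\infty)^K$, let $v_w=\sum_kw_kp_k'$, $\Sigma_w=\sum_kw_kC_k$, and

$$J(w)=\max_{g\in\mathbb R^d}\ \sum_kw_k\left(2g^{\mathsf T}p_k'-g^{\mathsf T}C_kg\right). \tag{3}$$

By (2), this concave quadratic is bounded above, so the maximum is attained. The maximizers are the solutions of $\Sigma_wg=v_w$, and for each of them

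$$J(w)=g^{\mathsf T}\Sigma_wg=v_w^{\mathsf T}\Sigma_w^{+}v_w, \tag{4}$$

where $+$ denotes the Moore–Penrose inverse.

## III. Main Results

In asymptotic statements, $\boldsymbol n/n\to\boldsymbol\alpha=(\alpha_1,\dots,\alpha_K)$. The mixture $M=\sum_k\alpha_kp_k$ has derivative $M'=v_{\boldsymbol\alpha}$, score $s_M=M'/M$ (zero off its support), and FI $I_M=s_M^{\mathsf T}M'$.

Theorem 3.2 of [1], stated there for $K=2$, asserts that

$$\tilde I_n=nI_M+o(n) \tag{5}$$

whenever the functions $\phi\mapsto D(\tilde{\mathbb P}_\theta\|\tilde{\mathbb P}_\phi)/\big(n(\theta-\phi)^2\big)$, $n\in\mathbb N$, are equicontinuous at $\phi=\theta$. Here $D$ is the Kullback–Leibler divergence.

*Theorem 3.1 (Counterexample):* There is a smooth binary model with two groups and full support for which the equicontinuity condition holds and (5) fails.

*Proof:* Take $\mathcal X=\{0,1\}$, $\Theta=\mathbb R$, $\boldsymbol\alpha=(\frac12,\frac12)$, and

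$$P_{1;\theta}(1)=\frac{3e^\theta}{1+3e^\theta},\qquad P_{2;\theta}(1)=\frac{e^\theta}{3+e^\theta}.$$

The ratio $\mathbb P_\theta(x^n)/\mathbb P_\phi(x^n)$ depends on $x^n$ only through its number of ones. The type is thus sufficient, so

$$D(\tilde{\mathbb P}_\theta\|\tilde{\mathbb P}_\phi)=\sum_{k=1}^2n_kD(P_{k;\theta}\|P_{k;\phi}),\qquad \tilde I_n=n_1I_1+n_2I_2 .$$

The functions in the hypothesis are therefore convex combinations of the two fixed functions $D(P_{k;\theta}\|P_{k;\phi})/(\theta-\phi)^2$. Both extend continuously to $\phi=\theta$ by Taylor's theorem, so the family is equicontinuous.

At $\theta=0$ we have $p_1(1)=\frac34$, $p_2(1)=\frac14$, and $p_k'(1)=I_k=\frac3{16}$ for both groups. Hence

$$\frac{\tilde I_n}{n}=\frac{12}{64}\quad\text{for every }n,\qquad\text{whereas}\qquad I_M=\frac{(3/16)^2}{1/4}=\frac9{64}.\qquad\blacksquare$$

The corrected theorem is as follows.

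*Theorem 3.2 (Asymptotic Fisher information):* For all group sizes,

$$0\le\tilde I_n-J(\boldsymbol n)\le c, \tag{6}$$

where $c$ does not depend on $\boldsymbol n$. One may take $c=8\sigma^2/\rho$ for $K=2$, and $c=16K^4d^2\sigma^2(2/\rho)^K$ in general. If $\boldsymbol n/n\to\boldsymbol\alpha$, then

$$\tilde I_n=nJ(\boldsymbol\alpha)+o(n),\qquad J(\boldsymbol\alpha)=M'^{\mathsf T}\Big(\operatorname{diag}(M)-\sum_k\alpha_kp_kp_k^{\mathsf T}\Big)^{+}M'. \tag{7}$$

Section IV proves the theorem for $K=2$. Section V supplies the one step that changes for general $K$. We first compare (7) with (5).

*Corollary 3.1 (Validity of the mixture formula):* Let $\delta_k=p_k^{\mathsf T}s_M$. Then $J(\boldsymbol\alpha)\ge I_M+\sum_k\alpha_k\delta_k^2$. Moreover, (5) holds if and only if $\delta_k=0$ for every $k$ with $\alpha_k>0$.

*Proof:* We have $\Sigma_{\boldsymbol\alpha}s_M=M'-\sum_k\alpha_k\delta_kp_k$. So the objective in (3) at $g=s_M$ equals $I_M+\sum_k\alpha_k\delta_k^2$. With (7), this gives the inequality and the necessity of the condition. If the condition holds, then $\Sigma_{\boldsymbol\alpha}s_M=M'$, so $s_M$ is a maximizer and $J(\boldsymbol\alpha)=I_M$. ∎

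*Remark 3.1:* The discrepancy arises in [1, Lemma 4.4]. The minimization there is over vectors whose entries sum to zero, but the proposed solution [1, Eq. (10)] is the unconstrained minimizer. Its entries simplify to $p_1'(a)-p_1(a)s_M(a)$, and they sum to $-\delta_1$. It is therefore feasible only when $\delta_1=0$.

As an illustration, take the toy example of [1], with sources $\mathrm{Ber}(\theta)$ and $\mathrm{Ber}(1-\theta)$. Formula (7) gives

$$J(\boldsymbol\alpha)=\frac{(\alpha_1-\alpha_2)^2}{\theta(1-\theta)},$$

so anonymity multiplies the asymptotic FI by $(\alpha_1-\alpha_2)^2$. For $n_1\ne n_2$, the estimator $(N(1)-n_2)/(n_1-n_2)$ is unbiased. Its variance is $n\theta(1-\theta)/(n_1-n_2)^2$, which is exactly $1/J(\boldsymbol n)$.

## IV. Asymptotic Fisher Information

For $a$ in the support of $p_k$, define the normalized count

$$L_k(a)=\frac{N_k(a)}{n_kp_k(a)}.$$

Counts from different groups are independent. Since $N_k(a)$ is binomial,

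$$\mathbb E L_k(a)=1,\qquad \|L_k(a)-1\|^2\le\frac1{n_k\rho}. \tag{8}$$

*Lemma 4.1 (Exchange identity):* Fix distinct groups $k_1,\dots,k_h$. For symbols $a_j$ in the support of $p_{k_j}$, the variable $\mathbb E\big[\prod_jL_{k_j}(a_j)\mid N\big]$ depends on $(a_1,\dots,a_h)$ only through the multiset $\{a_1,\dots,a_h\}$.

*Proof:* The product is the average of $\prod_j\mathbb 1_{\{X_{i_j}=a_j\}}/p_{k_j}(a_j)$ over all choices of one source $i_j$ from each group $k_j$. Fix a choice, and let $N^\circ$ be the count vector of the other $n-h$ samples. With $e_a$ the unit vector at $a$, independence gives

$$\mathbb E\Big[\mathbb 1_{\{N=t\}}\prod_j\frac{\mathbb 1_{\{X_{i_j}=a_j\}}}{p_{k_j}(a_j)}\Big]=\Pr\{N^\circ=t-e_{a_1}-\dots-e_{a_h}\}.$$

The right side depends only on the multiset. ∎

*Proof of Theorem 3.2:*

**Part 1 (Regression, any $K$):** Choose $g$ with $\Sigma_{\boldsymbol n}g=v_{\boldsymbol n}$, and put $r_k(a)=s_k(a)-g(a)+p_k^{\mathsf T}g$. Each $r_k$ has mean zero under $p_k$. We have $S=T+R$, where

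$$T=g^{\mathsf T}(N-\mathbb EN),\qquad R=\sum_kR_k,\qquad R_k=\sum_aN_k(a)r_k(a).$$

Set $F_k(a)=n_kp_k(a)r_k(a)$, so that $R_k=\sum_aF_k(a)L_k(a)$, summed over the support of $p_k$. In vector form, $F_k=n_k(p_k'-C_kg)$. The centering of $r_k$ and the choice of $g$ give, respectively,

$$\sum_aF_k(a)=0\quad\text{for all }k,\qquad\sum_kF_k(a)=0\quad\text{for all }a. \tag{9}$$

By independence, $\|T\|^2=g^{\mathsf T}\Sigma_{\boldsymbol n}g=J(\boldsymbol n)$ and $\mathbb E[TR]=\sum_{k,a}F_k(a)g(a)=0$. Since $T$ is a function of $N$, it is also orthogonal to $\mathbb E[R\mid N]$. Thus (1) becomes

$$\tilde I_n=J(\boldsymbol n)+\big\|\mathbb E[R\mid N]\big\|^2. \tag{10}$$

To prove (6), it remains to bound the last term.

**Part 2 (The residual, $K=2$):** By (9), $F_2=-F_1$, so both vanish outside the intersection of the two supports. If this intersection is empty, then $R=0$. Otherwise, fix a symbol $b$ in it and define

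$$U=R_1L_2(b)+R_2L_1(b)=\sum_aF_1(a)\big[L_1(a)L_2(b)-L_1(b)L_2(a)\big],$$

where $a$ ranges over the intersection. Lemma 4.1 gives $\mathbb E[U\mid N]=0$. Also,

$$R-U=R_1\,(1-L_2(b))+R_2\,(1-L_1(b)),$$

and each of these two products has independent factors. With $m=\min(n_1,n_2)$, (8) yields

$$\big\|\mathbb E[R\mid N]\big\|^2\le\|R-U\|^2\le\frac{2\left(\|R_1\|^2+\|R_2\|^2\right)}{m\rho}.$$

Finally, $\|R_1\|^2+\|R_2\|^2=\sum_kn_k\operatorname{Var}_{p_k}(s_k-g)$, and by (2) our $g$ minimizes this expression. Comparing with the score of the larger group in place of $g$ bounds it by $4\sigma^2m$. This proves (6) with $c=8\sigma^2/\rho$.

**Part 3 (The limit, any $K$):** Put $\boldsymbol\beta=\boldsymbol n/n$. Since $J(\boldsymbol n)=nJ(\boldsymbol\beta)$, it suffices to show that $J(\boldsymbol\beta)\to J(\boldsymbol\alpha)$. Inserting a maximizer for $\boldsymbol\alpha$ into (3) gives $\liminf J(\boldsymbol\beta)\ge J(\boldsymbol\alpha)$.

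For the other direction, let $\tau=\min_{k:\alpha_k>0}\beta_k/\alpha_k$. Then $\tau\to1$ and $\beta_k-\tau\alpha_k\ge0$ for all $k$. By (2) and (3),

$$J(\boldsymbol\beta)\le\tau J(\boldsymbol\alpha)+\sum_k(\beta_k-\tau\alpha_k)I_k\longrightarrow J(\boldsymbol\alpha).$$

Hence (6) implies (7). ∎

*Remark 4.1:* Parts 1 and 2 apply to any functions $s_k$ that are centered under $p_k$, with $p_k'(a)$ read as $p_k(a)s_k(a)$. Under full support, take $s_1=p_2/p_1-1$ and $s_2=0$. Then $1+\mathbb E[S\mid N]/n_1$ is the likelihood ratio of the type when one source moves from group 1 to group 2. Part 2 bounds the second moment of its regression residual by $8\sigma^2/(\rho n_1^2)$. This recovers the second-moment bound of [2, Proposition 5.4] without Edgeworth expansions.

## V. Any Number of Groups

We now bound the last term of (10) for general $K$. Exchanges between pairs no longer suffice. For instance, the supports $\{1,2\}$, $\{2,3\}$, $\{3,1\}$ allow a cyclic exchange among three groups, but no nontrivial exchange between two. We therefore apply Lemma 4.1 along cycles.

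*Proof of (6) for general $K$:*

**Part 1 (Decomposition into cycles):** Form a directed graph whose vertices are the groups and the symbols. Draw $k\to a$ if $F_k(a)>0$ and $a\to k$ if $F_k(a)<0$, and give the edge flow $|F_k(a)|$. By (9), inflow equals outflow at every vertex.

While an edge remains, follow edges until a vertex repeats, and subtract the smallest flow on the resulting simple cycle from all of its edges. This preserves the balance and removes at least one edge. The flow is thus a sum of at most $Kd$ constant flows on simple cycles.

A cycle $k_1\to a_1\to k_2\to\dots\to k_h\to a_h\to k_1$ with flow $\lambda$ contributes to $R$ the term

$$\lambda Z,\qquad Z=\sum_{j=1}^hL_{k_j}(a_j)-\sum_{j=1}^hL_{k_j}(a_{j-1}),$$

where $a_0=a_h$ and $h\le K$. Let $m=\min_jn_{k_j}$.

The edge directions give $r_{k_j}(a_j)>0>r_{k_j}(a_{j-1})$. The absolute values of these $2h$ residuals therefore sum to

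$$\sum_j\big(r_{k_j}(a_j)-r_{k_j}(a_{j-1})\big)=\sum_j\big(s_{k_j}(a_j)-s_{k_j}(a_{j-1})\big)\le2K\sigma,$$

because the terms involving $g$ cancel around the cycle. Choosing $j$ with $n_{k_j}=m$, we obtain

$$\lambda\le F_{k_j}(a_j)\le2K\sigma m. \tag{11}$$

**Part 2 (One cycle):** Let $Y_1,\dots,Y_h$ be independent, with mean $1$ and variance at most $1/(m\rho)$. Expanding the product gives

$$\prod_jY_j-1-\sum_j(Y_j-1)=\sum_{\substack{B\subseteq\{1,\dots,h\}\\|B|\ge2}}\ \prod_{j\in B}(Y_j-1).$$

The terms on the right are orthogonal. There are at most $2^K$ of them, each with second moment at most $m^{-2}\rho^{-K}$. Hence the right side has norm at most $(2/\rho)^{K/2}/m$.

By (8), this applies both to $Y_j=L_{k_j}(a_j)$ and to $Y_j=L_{k_j}(a_{j-1})$. Subtracting the two expansions, we get

$$\|Z-U\|\le\frac{2(2/\rho)^{K/2}}m,\qquad\text{where }U=\prod_jL_{k_j}(a_j)-\prod_jL_{k_j}(a_{j-1}).$$

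Lemma 4.1 gives $\mathbb E[U\mid N]=0$. Together with (11), this shows that $\|\mathbb E[\lambda Z\mid N]\|\le4K\sigma(2/\rho)^{K/2}$. Summing over at most $Kd$ cycles,

$$\big\|\mathbb E[R\mid N]\big\|\le4K^2d\,\sigma\,(2/\rho)^{K/2}.$$

Substituting this into (10) proves (6), and completes the proof of Theorem 3.2 for every $K$. ∎
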